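\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\nr}[1]{\left\|#1\right\|}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Limits to accelerating the power iteration with dynamic momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for the dynamic momentum method of Austin, Pollock and Zhu on real symmetric matrices. Until its residual falls below a fixed tolerance, the method retraces the plain power iteration on a different clock. Its iteration count equals the area under the residual curve of the power iteration, up to a logarithmic error whose constant depends only on the tolerance and the initial angle. For a fixed small tolerance and a fixed initial angle, the worst-case count is then of order $1/\delta$ in the relative spectral gap $\delta$, and not $1/\sqrt\delta$. We find the exact constant for angles up to $\pi/4$. On a Gaussian orthogonal matrix of order $n$, the method needs $n^{2/3+o(1)}$ iterations to reach a fixed small tolerance, whereas optimal static momentum needs at most $n^{1/3+o(1)}$. These lower bounds hold for every momentum sequence between zero and a quarter of the squared Rayleigh quotient. Replacing that quotient by the norm of the matrix-vector product restores the order $1/\sqrt\delta$, at fixed tolerance and angle. Finally, we give positive definite examples, with large gaps and shrinking tolerances, on which dynamic momentum is slower than no momentum by an unbounded factor.
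\end{abstract}

\section{Introduction}\label{sec:intro}

The cost of the power iteration is inversely proportional to the relative gap $\delta=1-|\lambda_2/\lambda_1|$. Xu, He, De Sa, Mitliagkas and R\'e \cite{Xu} reduced it to order $\delta^{-1/2}$ with a heavy ball term \cite{Polyak}. Their iteration is
\begin{equation}\label{eq:iter}
u_{k+1}=Ax_k-\beta_kh_k^{-1}x_{k-1},\qquad h_{k+1}=\nr{u_{k+1}},\qquad x_{k+1}=h_{k+1}^{-1}u_{k+1},
\end{equation}
with the static parameter $\beta_k=\lambda_2^2/4$. Since $\lambda_2$ is seldom known, it has to be estimated, for example by inexact deflation \cite{Rabbani}. Austin, Pollock and Zhu \cite{APZ} do this with no extra matrix-vector products. They take $\beta_k=\nu_k^2r_k^2/4$, where $\nu_k$ is the Rayleigh quotient and $r_k\in[0,1]$ is computed from the last two residuals. They present the method as convergent with acceleration for symmetric matrices, and in their tests it often beats the optimal static parameter.

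Later work builds on this picture. The comparison with restarted Lanczos in \cite{BMP} assigns the optimal static rate to the dynamic method. Related rules have been proposed for nonsymmetric matrices \cite{CMP1,CMP2} and for gradient methods \cite{HPXZ}. A lower bound of order $\delta^{-1/2}$ for constant momentum is proved in \cite{AEM}, and the cost of the plain power iteration on random matrices is studied in \cite{DT,Yu}. We know of no earlier lower bound that separates the dynamic method from the static one.

In this paper we show that the square-root speedup does not hold over the class of symmetric matrices, and that no better estimator $r_k\in[0,1]$ can provide it. Let $D(t)$ be the residual of the plain power iteration after $t$ steps, relative to $|\lambda_1|$. Our main result says that, above a fixed tolerance, step $k$ of the dynamic method nearly reproduces step $t_k$ of the power iteration, where
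\begin{equation}\label{eq:law}
k=\int_0^{t_k}D(t)\,dt+O(\log k).
\end{equation}
The implied constant depends on the tolerance and the initial angle, but not on the matrix or its dimension. When the two ends of the spectrum compete, $D(t)$ stays of order one for a time of order $1/\delta$, and the method pays for all of that time.

Our results concern the number of iterations needed to reach a tolerance. They do not contradict the convergence theorem of \cite{APZ}, or any statement about the rate as $k\to\infty$ for one fixed matrix.

Section \ref{sec:back} collects properties of the iteration polynomials, and section \ref{sec:law} proves \eqref{eq:law}. Section \ref{sec:lower} derives the lower bounds in the worst case and for Gaussian matrices. Section \ref{sec:fix} shows that a small change to the algorithm removes the obstruction at fixed tolerance and angle. Section \ref{sec:slow} exhibits a second obstruction, for positive definite matrices with a large gap.

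\subsection{Preliminaries}
We work in exact arithmetic, with the Euclidean norm, under the following assumption.

\begin{assumption}\label{as}
The matrix $A$ is real and symmetric, with orthonormal eigenvectors $\phi_l$ and eigenvalues $|\lambda_1|>|\lambda_2|\ge\dots\ge|\lambda_n|$. The unit vector $x_0$ is not orthogonal to $\phi_1$.
\end{assumption}

Multiplying $A$ by a nonzero scalar, and each $\beta_k$ by its square, changes the iterates at most by signs. We therefore take $\lambda_1=1$, so tolerances are relative to $|\lambda_1|$. Write $r=|\lambda_2|=1-\delta$, and let $\theta_k$ be the angle between $x_k$ and the line through $\phi_1$. For $0<\eps<1$ put
\[
\nu_k=(Ax_k,x_k),\qquad d_k=\nr{Ax_k-\nu_kx_k},\qquad N(\eps)=\min\{k\ge1:\ d_k<\eps\}.
\]
Then
\begin{equation}\label{eq:basic}
d_k^2=\nr{Ax_k}^2-\nu_k^2\le1-\nu_k^2,\qquad d_k\le\nr{(A-I)x_k}\le2\tan\theta_k .
\end{equation}
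Unless we say otherwise, $C$ denotes an absolute constant that may change from line to line.

\subsection{Reference algorithms}
Every method below sets $u_1=Ax_0$, continues by \eqref{eq:iter}, and stops at step $N(\eps)$. The power iteration has $\beta_k=0$, and the static method has $\beta_k=r^2/4$.

\begin{algorithm}[Dynamic momentum, {\cite[Algorithm 3.1]{APZ}}]\label{alg:dyn}
Set $\beta_1=0$ and $\beta_k=\nu_k^2r_k^2/4$ for $k\ge2$. Here, with $\rho_{k-1}=\min\{d_k/d_{k-1},1\}$,
\[
r_2=\rho_1,\qquad r_k=\frac{2\rho_{k-1}}{1+\rho_{k-1}^2}\quad(k\ge3).
\]
\end{algorithm}

For $3\le k<N(\eps)$ this definition gives
\begin{equation}\label{eq:rk}
\sqrt{1-r_k^2}=\frac{1-\rho_{k-1}^2}{1+\rho_{k-1}^2}\le2(1-\rho_{k-1})\le\frac{2|d_k-d_{k-1}|}{\eps}.
\end{equation}
We call a sequence of parameters \emph{Rayleigh-bounded} if $0\le\beta_k\le\nu_k^2/4$ for all $k\ge1$. It may be chosen with full knowledge of $A$ and $x_0$. The power iteration and algorithm \ref{alg:dyn} are Rayleigh-bounded. So is the variant that uses the exact ratio $r$ in place of $r_k$.

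\section{Background: the iteration polynomials}\label{sec:back}
The iterate $x_k$ is a multiple of $p_k(A)x_0$, where $p_0=1$, $p_1=\lambda$ and $p_{k+1}=\lambda p_k-\beta_kp_{k-1}$. We normalize by $Q_k=p_k/p_k(1)$. For positive parameters these are random walk polynomials in the sense of Karlin and McGregor \cite{KM}, and the bound $|Q_k|\le1$ below is classical.

\subsection{The normalized recurrence}
Suppose $0\le\beta_j\le1/4$ for all $j$. Define $\gamma_0=1$, $m_0=0$ and, for $j\ge1$,
\begin{equation}\label{eq:gamma}
\sigma_j=\sqrt{1-4\beta_j},\qquad \gamma_j=\frac{\gamma_{j-1}+\sigma_j^2}{1+\gamma_{j-1}}\in(0,1],\qquad m_j=\frac{1-\gamma_j}{1+\gamma_j}.
\end{equation}
By induction $p_{j+1}(1)/p_j(1)=(1+\gamma_j)/2$. Hence
\begin{equation}\label{eq:Q}
Q_{j+1}=(1+m_j)\lambda Q_j-m_jQ_{j-1},\qquad \frac{m_j}{1+m_j}=\beta_j(1+m_{j-1}).
\end{equation}
Also, $\gamma_j$ is a convex combination of $\gamma_{j-1}$ and $\sigma_j$:
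\begin{equation}\label{eq:convex}
\gamma_j=c_j\gamma_{j-1}+(1-c_j)\sigma_j,\qquad c_j=\frac{1-\sigma_j}{1+\gamma_{j-1}}\in[0,1-\sigma_j].
\end{equation}

\begin{lemma}\label{lem:energy}
For $|\lambda|\le1$ let $V_k=Q_{k-1}-\lambda Q_k$ and
\[
E_k=Q_k^2-2\lambda Q_kQ_{k-1}+Q_{k-1}^2=V_k^2+(1-\lambda^2)Q_k^2 .
\]
Then $E_1=1-\lambda^2$, $E_{k+1}=E_k-(1-m_k^2)V_k^2$, and $|Q_k|\le1$.
\end{lemma}
\begin{proof}
By \eqref{eq:Q}, $Q_{k+1}-\lambda Q_k=-m_kV_k$. Thus $E_{k+1}=m_k^2V_k^2+(1-\lambda^2)Q_k^2$. It follows that $(1-\lambda^2)Q_k^2\le E_1$, and the endpoints follow by continuity.
\end{proof}

Define the \emph{effective time} $t_k=Q_k'(1)$ and its increments $\Delta_j=t_{j+1}-t_j$. The next lemma compares $|Q_k|$ with the power $|\lambda|^{t_k}$.

\begin{lemma}\label{lem:poly}
Let $0<\eps<1$ and $\zeta=\sqrt{1-\eps^2}$. Suppose $0\le4\beta_j\le\zeta^2$ for $1\le j<k$.
\begin{enumerate}
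\item[(a)] For $0\le j<k$ we have $1\le\Delta_j\le1/\eps$. Hence $k\le t_k\le k/\eps$.
\item[(b)] The function $|Q_k|$ is even, is nondecreasing on $[\zeta,1]$, and is at most $Q_k(\zeta)$ on $[-\zeta,\zeta]$.
\item[(c)] For $\zeta\le|\lambda|\le1$ and $x=1-\lambda^2$,
\[
|\lambda|^{t_k}\Big(1-\frac{t_kx^2}{2\eps^2}\Big)\le|Q_k(\lambda)|\le|\lambda|^{t_k},\qquad |Q_k(\lambda)|\ge1-t_kx .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:Q} at $\lambda=1$ gives
\begin{equation}\label{eq:Delta}
\Delta_0=1,\qquad \Delta_j=1+m_j+m_j\Delta_{j-1}.
\end{equation}
Since $\sigma_j\ge\eps$, \eqref{eq:convex} gives $\gamma_j\ge\eps$, that is, $m_j\le(1-\eps)/(1+\eps)$. Part (a) follows by induction.

The polynomial $p_k$ has the parity of $k$. It is the characteristic polynomial of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{\beta_j}\le\zeta/2$, so its zeros lie in $[-\zeta,\zeta]$. Pairing the zeros as $\pm z_i$, and writing $\iota=k\bmod2$, we obtain
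\[
Q_k(\lambda)=\lambda^\iota\prod_i(1-a_ix),\qquad a_i=\frac1{1-z_i^2}\in[1,\eps^{-2}],\qquad t_k=\iota+2\sum_ia_i .
\]
For $x\le\eps^2$ every factor is nonnegative, which proves the monotonicity in (b). The bound on $[-\zeta,\zeta]$ is lemma \ref{lem:energy} for $\zeta^{-k}p_k(\zeta\lambda)$, whose parameters are $\beta_j/\zeta^2\le1/4$.

For $x\le\eps^2$, Bernoulli's inequality gives
\[
0\le1-a_i^2x^2\le(1-a_ix)(1-x)^{-a_i}\le1 .
\]
Multiply over $i$, using $\prod(1-y_i)\ge1-\sum y_i$ for $y_i\in[0,1]$ and $\sum a_i^2\le t_k/(2\eps^2)$. This proves the first part of (c). The same product inequality and $|\lambda|\ge1-x$ prove the second.
\end{proof}

\subsection{Reference iteration counts}
We record two upper bounds for comparison. The second is the usual Chebyshev estimate for the static method; see \cite{Xu}.

\begin{prop}\label{prop:ref}
Every Rayleigh-bounded sequence satisfies
\begin{equation}\label{eq:crude}
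N(\eps)\le1+\frac{\log^+(2\tan\theta_0/\eps)}{\min\{\delta,\eps^2/2\}}.
\end{equation}
The static method satisfies
\begin{equation}\label{eq:static}
N(\eps)\le1+\sqrt{2/\delta}\,\log^+(8\tan\theta_0/\eps).
\end{equation}
\end{prop}
\begin{proof}
Before termination, \eqref{eq:basic} gives $4\beta_j\le1-\eps^2$. Lemma \ref{lem:poly} then gives $\tan\theta_k\le\max\{r,\zeta\}^k\tan\theta_0$, and \eqref{eq:crude} follows.

For the static method we may assume $r>0$. Then $Q_k(\lambda)=U_k(\lambda/r)/U_k(1/r)$, with $U_k$ the Chebyshev polynomial of the second kind. On $[-1,1]$ we have $|U_k|\le k+1$. With $\rho=r/(1+\sqrt{1-r^2})\le e^{-\sqrt{2\delta}}$,
\[
U_k(1/r)=\sum_{j=0}^k\rho^{2j-k}\ge\tfrac14(k+1)\rho^{-k/2}.
\]
Hence $d_k\le8e^{-k\sqrt{\delta/2}}\tan\theta_0$.
\end{proof}

\section{The iteration count of dynamic momentum}\label{sec:law}
Let $\mu_k$ be the probability measure with weight $(x_k,\phi_l)^2$ at $\lambda_l$. It is proportional to $Q_k^2\mu_0$, and has mean $\nu_k$ and variance $d_k^2$. For real $t>0$ let $\tilde\mu_t$ be the probability measure proportional to $|\lambda|^{2t}\mu_0$, and let $D(t)^2$ be its variance. At integer times, $D(t)$ is the residual of the plain power iteration. Put
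\[
\Lambda(t)=\int_0^tD(s)\,ds,\qquad L=1+\log(1/\cos^2\theta_0).
\]
We write $\nr{\cdot}_1$ for the sum of the absolute values of the weights. The variances of two probability measures on $[-1,1]$ differ by at most three times their distance in this norm.

\begin{lemma}\label{lem:power}
Let $u=-\log\lambda^2\ge1-\lambda^2$. For $s,t>0$,
\[
\int u\,d\tilde\mu_t\le\frac Lt,\qquad\int u^2\,d\tilde\mu_t\le\frac{2L^2}{t^2},\qquad\nr{\tilde\mu_t-\tilde\mu_s}_1\le2L\,|\log(t/s)|.
\]
\end{lemma}
\begin{proof}
The normalizing constant $\int|\lambda|^{2t}d\mu_0$ is at least $\cos^2\theta_0=e^{1-L}$. Hence $\tilde\mu_t\{tu>L-1+y\}\le e^{-y}$ for $y\ge0$, and integration gives both moment bounds. The derivative of $\tilde\mu_t$ in $t$ is $(\int u\,d\tilde\mu_t-u)\tilde\mu_t$, whose norm is at most $2L/t$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:law}
Let assumption \ref{as} hold, let the parameters be Rayleigh-bounded, and let $1\le k\le N(\eps)$. Then $k\le t_k\le k/\eps$, and
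\begin{gather}
\nr{\mu_k-\tilde\mu_{t_k}}_1\le\frac{6L^2}{\eps^2t_k},\qquad |d_k^2-D(t_k)^2|\le\frac{18L^2}{\eps^2t_k},\label{eq:track}\\
k\ge\Lambda(t_k)-CL^2\eps^{-6}\log(2k).\label{eq:lower}
\end{gather}
Algorithm \ref{alg:dyn} attains this bound, in the sense that
\begin{equation}\label{eq:upper}
|k-\Lambda(t_k)|\le CL^2\eps^{-6}\log(2k).
\end{equation}
\end{theorem}

Thus all Rayleigh-bounded methods follow the path of the power iteration, and algorithm \ref{alg:dyn} follows it as fast as the class allows. That momentum acts as a change of time is familiar for a constant parameter and small steps \cite{KS}. Here the feedback determines the clock, and the stopping rule itself supplies the hypothesis of lemma \ref{lem:poly}.

\begin{proof}
For $1\le j<k$, \eqref{eq:basic} gives $\sigma_j\ge d_j\ge\eps$. So lemma \ref{lem:poly} applies.

\emph{The spectral weights.} Write $t=t_k$, $f=Q_k^2$, $g=|\lambda|^{2t}$ and $Z=\int g\,d\mu_0$. For $|\lambda|\ge\zeta$ we have $|f-g|\le g\,tu^2/\eps^2$. For $|\lambda|<\zeta$, both $f$ and $g$ lie in $[0,e^{-\eps^2t}]$. By lemma \ref{lem:power},
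\[
\frac1Z\int|f-g|\,d\mu_0\le\frac{2L^2}{\eps^2t}+e^{L-\eps^2t}.
\]
If $\eps^2t\ge2L$, the last term is at most $1/(\eps^2t)$. Normalizing $f\mu_0$ at most doubles the distance, and \eqref{eq:track} follows. If $\eps^2t<2L$, the first bound in \eqref{eq:track} exceeds $2$ and there is nothing to prove.

\emph{The clock.} For $1\le j<k$ let $I_j$ be the interval from $(t_{j-1}+t_j)/2$ to $(t_j+t_{j+1})/2$. Its length is at most $1/\eps$. For $s\in I_j$ we have $s\ge j/2$ and $|s-t_j|\le1/(2\eps)$. Lemma \ref{lem:power} and \eqref{eq:track} give $|D(s)^2-d_j^2|\le CL^2/(\eps^2j)$. Since $d_j\ge\eps$, and consecutive intervals share an endpoint,
\begin{equation}\label{eq:slow}
|D(s)-d_j|\le\frac{CL^2}{\eps^3j}\quad(s\in I_j),\qquad|d_j-d_{j-1}|\le\frac{CL^2}{\eps^3j}\quad(2\le j<k).
\end{equation}
Equation \eqref{eq:Delta} can be rewritten as $\gamma_j|I_j|=1-(\Delta_j-\Delta_{j-1})/2$. Summing gives $\sum_{j=1}^{k-1}\gamma_j|I_j|=k+O(1/\eps)$. The intervals cover $[0,t_k]$ except for a length at most $1/\eps$, and $D\le1$. With $e_j=\gamma_j-d_j$, we conclude from \eqref{eq:slow} that
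\begin{equation}\label{eq:clock}
k-\Lambda(t_k)=\sum_{j=1}^{k-1}e_j|I_j|+O\big(L^2\eps^{-4}\log(2k)\big).
\end{equation}
By \eqref{eq:convex}, we have $0\le e_1\le1$ and, for $2\le j<k$,
\begin{equation}\label{eq:e}
e_j=c_je_{j-1}+c_j(d_{j-1}-d_j)+(1-c_j)(\sigma_j-d_j),\qquad0\le c_j\le1-\eps .
\end{equation}
The last term is nonnegative. The negative parts therefore satisfy $e_j^-\le(1-\eps)e_{j-1}^-+|d_j-d_{j-1}|$, so $\sum e_j^-\le CL^2\eps^{-4}\log(2k)$. Inserting this in \eqref{eq:clock} proves \eqref{eq:lower}.

\emph{The dynamic rule.} For algorithm \ref{alg:dyn} and $3\le j<k$,
\[
\sigma_j^2=d_j^2+(1-\nr{Ax_j}^2)+\nu_j^2(1-r_j^2).
\]
Lemma \ref{lem:power} and \eqref{eq:track} give $1-\nr{Ax_j}^2=\int(1-\lambda^2)\,d\mu_j\le7L^2/(\eps^2j)$. Together with \eqref{eq:rk} and \eqref{eq:slow}, this yields
\[
0\le\sigma_j-d_j\le\frac{1-\nr{Ax_j}^2}{\eps}+\sqrt{1-r_j^2}\le\frac{CL^2}{\eps^4j}.
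\]
The resulting bound is trivial for $j=2$. Summing absolute values in \eqref{eq:e} gives $\sum|e_j|\le CL^2\eps^{-5}\log(2k)$, and \eqref{eq:clock} gives \eqref{eq:upper}.
\end{proof}

\section{Lower bounds for indefinite matrices}\label{sec:lower}

\subsection{The worst case}

\begin{theorem}\label{thm:worst}
Fix $\theta\in(0,\pi/2)$ and $\eps\in(0,1/2]$, and let $\delta=1-r\to0$.
\begin{enumerate}
\item[(a)] Let $A=\diag(1,-r)$, $x_0=(\cos\theta,\sin\theta)^T$ and $\eps<\sin2\theta$. Every Rayleigh-bounded sequence satisfies
\[
\delta N(\eps)\ge2\theta-\arcsin\eps-o(1).
\]
For algorithm \ref{alg:dyn}, $\delta N(\eps)\to2\theta-\arcsin\eps$.
\item[(b)] Let $A=\diag(1,r,-r)$, $x_0=(\cos\theta,\sin\theta/\sqrt2,\sin\theta/\sqrt2)^T$ and $\theta\ge\pi/4$. Every Rayleigh-bounded sequence satisfies $\delta N(\eps)\ge\log\tan\theta-o(1)$.
\item[(c)] Let $\theta'=\min\{\theta,\pi/4\}$ and $\eps<\sin2\theta'$. Uniformly over symmetric matrices of any order with gap at least $\delta$, and starting vectors with $\theta_0\le\theta$, algorithm \ref{alg:dyn} satisfies
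\[
\delta N(\eps)\le\log^+\tan\theta+2\theta'-\arcsin\eps+o(1).
\]
\end{enumerate}
\end{theorem}

For $\theta\le\pi/4$, the worst-case count is therefore exactly $(2\theta-\arcsin\eps+o(1))/\delta$, and it is attained in dimension two. For larger angles it is determined to within $(\pi/2+o(1))/\delta$. Its leading term $\delta^{-1}\log\tan\theta$ is that of the plain power iteration. The lower bounds persist at all smaller tolerances, and they should be compared with \eqref{eq:static}.

\begin{proof}
Put $\vartheta(s)=\arctan(e^{-s}\tan\theta)$, so that $\vartheta'=-\sin\vartheta\cos\vartheta$. Define
\[
G_a=\sin2\vartheta,\qquad G_b=\sqrt{1-\cos^4\vartheta},\qquad G_c=\sin\big(2\min\{\vartheta,\pi/4\}\big).
\]
In (a) and (b), computing the variance shows that $D(s/\delta)$ converges uniformly in $s$ to $G_a(s)$ and $G_b(s)$ respectively. In (c), $\tilde\mu_t$ has mass at most $\sin^2\vartheta(\delta t)$ away from $1$. Its mean is then at least $\cos2\vartheta(\delta t)$, so $D(t)\le G_c(\delta t)$.

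In each case the function $G$ exceeds $\eps$ on an interval $[0,s_\eps)$, and after $s_\eps$ it decreases strictly to zero. By \eqref{eq:crude}, $\log N=O(\log(1/\delta))$ for $N=N(\eps)$. So the errors in \eqref{eq:lower} and \eqref{eq:upper} are $o(1/\delta)$.

Consider the lower bounds. In both examples $\tan\theta_k=|Q_k(r)|\tan\theta$. For $k\le\min\{N,\delta^{-1/2}\}$ and small $\delta$, lemma \ref{lem:poly} gives $1-2\delta k/\eps\le|Q_k(r)|\le1$. Hence $d_k=G(0)+o(1)>\eps$, and so $N>\delta^{-1/2}$. Now \eqref{eq:track} gives $D(t_N)\le\eps+o(1)$, which forces $\delta t_N\ge s_\eps-o(1)$. By \eqref{eq:lower}, $\delta N\ge\int_0^{s_\eps}G-o(1)$.

For the upper bounds in (a) and (c), we may assume that $k=N-1\ge\delta^{-1/2}$. Since $d_k\ge\eps$, \eqref{eq:track} gives $G(\delta t_k)\ge\eps-o(1)$, so $\delta t_k\le s_\eps+o(1)$. By \eqref{eq:upper}, $\delta N\le\int_0^{s_\eps}G+o(1)$.

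It remains to integrate. Since $\sin2\vartheta\,ds=-2\,d\vartheta$, the integrals of $G_a$ and $G_c$ have the stated values. In (b) we have $\sin\vartheta(s_\eps)\le\eps\le1/2$, so
\[
\int_0^{s_\eps}G_b\,ds=\int_{\vartheta(s_\eps)}^\theta\frac{\sqrt{1+\cos^2\vartheta}}{\cos\vartheta}\,d\vartheta\ge\log(\sec\theta+\tan\theta)-\tfrac12\log3\ge\log\tan\theta.\qedhere
\]
\end{proof}

\begin{remark}
Example (a) is the matrix seen by inverse iteration on a two-dimensional invariant subspace, when the shift is close to the midpoint of the two eigenvalues. It also suggests a reason for the sensitivity reported in \cite[Table 1]{APZ}. For a matrix with $\lambda_1=100$ and $\lambda_{2,3}=\pm99$, the dynamic method took up to 652 products, while the static method took at most 288.
\end{remark}

\subsection{Gaussian matrices}
The obstruction is typical of random symmetric matrices. We use the Gaussian orthogonal ensemble (GOE), whose eigenvalues $y_1>\dots>y_n$ have density proportional to $e^{-n\sum y_i^2/4}\prod_{i<j}(y_i-y_j)$. Let $F$ be the distribution function of the semicircle law on $[-2,2]$. By \cite[Theorems 2.1(iii) and 2.2]{EYY}, for each $\kappa>0$, with probability tending to one,
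\begin{equation}\label{eq:rigid}
\max_i|y_i|\le2+n^{-2/3+\kappa},\qquad\sup_y\big|\#\{i:y_i\le y\}-nF(y)\big|\le n^\kappa .
\end{equation}

\begin{theorem}\label{thm:goe}
Let $A$ be a GOE matrix of order $n$, and let $x_0$ be a deterministic unit vector. Fix $\eta>0$ and $\eps\in(0,1/4]$. With probability tending to one, every Rayleigh-bounded sequence satisfies
\[
n^{2/3-\eta}\le N(\eps)\le n^{2/3+\eta},
\]
while the static method satisfies $N(\eps)\le n^{1/3+\eta}$.
\end{theorem}

In particular, algorithm \ref{alg:dyn} has the same exponent as the power iteration. The proof shows that the Rayleigh quotient stays small until the iteration has almost resolved the edges of the spectrum.

\begin{proof}
We may assume that $\eta$ is small. Take $\kappa=\eta/4$, and rescale $A$ so that $\lambda_1=1$.

\emph{Balance.} By orthogonal invariance, the weights of $\mu_0$ are $\xi_i^2/\sum_j\xi_j^2$, with standard normal variables $\xi_i$ independent of each other and of the eigenvalues. Put $a_*=1-n^{-2/3+2\kappa}$ and $M_\pm(a)=\mu_0\{\pm\lambda>a\}$. For $0\le a\le a_*$, \eqref{eq:rigid} shows that the two tails each contain at least a constant times $n^{3\kappa}$ eigenvalues, and that their counts differ by $O(n^\kappa)$. Apply the strong law of large numbers to the partial sums of the $\xi_i^2$ from either end. With probability tending to one,
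\begin{equation}\label{eq:balance}
\sup_{0\le a\le a_*}\frac{|M_+(a)-M_-(a)|}{M_+(a)+M_-(a)}=o(1),\qquad\mu_0\{|\lambda|>\tfrac12\}\ge0.38,\qquad\tan\theta_0\le n .
\end{equation}
The middle bound holds because the semicircle law gives $\frac23-\frac{\sqrt3}{2\pi}>0.39$.

\emph{The lower bound.} Let $\zeta=1/10$. We prove by induction that $|\nu_k|\le\zeta$ for $1\le k\le n^{2/3-3\kappa}$. If this holds before step $k$, then lemma \ref{lem:poly} applies with this $\zeta$. It gives $t_k\le2k$ and, for $f=Q_k^2$, $f(a_*)=1-o(1)$.

The function $\Phi(x)=xf(x)\mathbf 1_{x>\zeta}$ is nondecreasing on $[0,1]$. Its truncation $\Phi_*=\min\{\Phi,\Phi(a_*)\}$ is a nonnegative mixture of indicators of intervals $(a,1]$ with $a\le a_*$, and $\Phi_*\le\Phi\le(1+o(1))\Phi_*$. So \eqref{eq:balance} yields
\[
\Big|\int_{|\lambda|>\zeta}\lambda f\,d\mu_0\Big|\le o(1)\int_{|\lambda|>\zeta}f\,d\mu_0 ,
\]
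uniformly in $k$ and in the parameters. On the rest of the spectrum $|\lambda|\le\zeta$. Hence $|\nu_k|\le\zeta$ for large $n$, which closes the induction.

By lemma \ref{lem:poly}(b), $f\ge f(1/2)$ where $|\lambda|>1/2$, and $f\le f(1/2)$ elsewhere. Thus $\mu_k\{|\lambda|>1/2\}\ge0.38$, and $d_k^2\ge0.38/4-0.01>1/16$. So the iteration has not stopped.

\emph{The upper bounds.} By proposition \ref{prop:ref}, it suffices to show that $\delta\ge n^{-2/3-\kappa}/3$ with probability tending to one. Put $w=n^{-2/3+\kappa}$ and $Y=2+2w$. Condition on values of $y_2,\dots,y_n$ that satisfy \eqref{eq:rigid}, with $n^\kappa+1$ in place of $n^\kappa$. The conditional density $p$ of $y_1$ is proportional to $e^{-ny^2/4}\prod_{i\ge2}(y-y_i)$ on $y>y_2$. For $y_2<y\le Y$, integration by parts against the counting function gives
\[
(\log p)'(y)\ge\sum_{i\ge2}\frac1{Y-y_i}-\frac{nY}2=-\frac n2\sqrt{Y^2-4}+O(n^\kappa/w)\ge-B,\qquad B=Cn^{2/3+\kappa/2}.
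\]
Here we used $\int(Y-y)^{-1}dF(y)=(Y-\sqrt{Y^2-4})/2$. Since $1/B\le w$, integrating $p$ over $[y,y+1/B]$ shows that $p(y)\le eB$ for $y_2<y\le2+w$. The probability that $y_1$ lies within $n^{-2/3-\kappa}$ of $y_2$ or of $-y_n$ is therefore $O(n^{-\kappa/2})+o(1)$. By symmetry the same holds for $y_n$ and $y_{n-1}$, and the bound on $\delta$ follows.
\end{proof}

\section{Restoring the acceleration}\label{sec:fix}
The lower bounds come from cancellation in the Rayleigh quotient. The norm $\nr{Ax_k}$ has no such cancellation, and it is already available, since $\nr{Ax_k}^2=\nu_k^2+d_k^2$.

\begin{algorithm}[Dynamic momentum with the norm]\label{alg:norm}
Run algorithm \ref{alg:dyn} with $\beta_k=(\nu_k^2+d_k^2)\,r_k^2/4$ for $k\ge2$.
\end{algorithm}

\begin{theorem}\label{thm:fix}
Under assumption \ref{as}, algorithm \ref{alg:norm} satisfies
\[
N(\eps)\le C\Big(1+\frac{\tan\theta_0}{\eps}\Big)^5\delta^{-1/2}.
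\]
\end{theorem}

For fixed $\eps$ and $\theta_0$, the power of $\delta$ is optimal among all parameters in $[0,1/4]$. Indeed, lemma \ref{lem:energy} and Markov's polynomial inequality give $|Q_k(r)|\ge1-k^2\delta$, so the example of theorem \ref{thm:worst}(a) needs order $\delta^{-1/2}$ steps.

\begin{proof}
Here $0\le\beta_k\le1/4$, so lemma \ref{lem:energy} applies. Write $N=N(\eps)$, $T=\tan\theta_0$ and $w_l=(x_0,\phi_l)^2/(x_0,\phi_1)^2$, so that $\sum_{l\ge2}w_l=T^2$. The energy $\cE_k=\sum_{l\ge2}w_lE_k(\lambda_l)$ is nonincreasing, and $\delta\tan^2\theta_k\le\cE_k$. With $M=17/\eps^2$, \eqref{eq:basic} gives
\begin{equation}\label{eq:floor}
M\cE_k\ge\delta\qquad(1\le k<N).
\end{equation}

\emph{The energy controls $\sigma_k$.} We have $1-\nr{Ax_k}^2\le\cE_k$. The vector $X_k=\phi_1+\sum_{l\ge2}\sqrt{w_l}\,|Q_k(\lambda_l)|\phi_l$ has norm at least one, and its normalization has residual $d_k$. Also $\nr{X_k-X_{k-1}}^2\le\cE_k$. Projection onto the unit ball is nonexpansive, and the residual $\min_{|\nu|\le1}\nr{(A-\nu I)x}$ is $2$-Lipschitz in $x$. Hence $|d_k-d_{k-1}|\le2\sqrt{\cE_k}$. By \eqref{eq:rk},
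\begin{equation}\label{eq:sigmaE}
\sigma_k^2\le(1-\nr{Ax_k}^2)+(1-r_k^2)\le M\cE_k\qquad(3\le k<N).
\end{equation}

\emph{The damping controls the energy.} For $\lambda=\cos\psi$ put $b_k=(1+\gamma_{k-1})Q_k-e^{-i\psi}Q_{k-1}$. Then $b_1=e^{i\psi}$, and \eqref{eq:gamma}--\eqref{eq:Q} give
\[
b_{k+1}=\frac{e^{i\psi}b_k+\sigma_k^2Q_{k-1}}{1+\gamma_{k-1}}.
\]
Since $|Q_{k-1}|\le1$, induction gives $|b_{k+1}|\le\gamma_k$. Therefore
\begin{equation}\label{eq:Egamma}
E_{k+1}=|Q_{k+1}-e^{-i\psi}Q_k|^2\le4\gamma_k^2 .
\end{equation}

\emph{Halving.} Let $c=(1+17T/\eps)^{-1}$, so that $16MT^2c^2\le1$. Suppose that $k\ge3$, $0<\Gamma\le1$, and $\sigma_j\le\Gamma$ for $k\le j<N$. We claim that
\begin{equation}\label{eq:halve}
M\cE_j\le\Gamma^2/4\qquad\text{whenever } k+400/(c^5\Gamma)\le j<N .
\end{equation}
Assume that this range is not empty. By \eqref{eq:gamma}, $y_j=(\gamma_j-\Gamma)^+$ satisfies $y_j\le y_{j-1}/(1+y_{j-1})$ for $k\le j<N$, so $y_j\le1/(j-k+1)$. With $k_1=k+\lceil1/\Gamma\rceil$, it follows that $\gamma_j\le2\Gamma$ for $k_1-1\le j<N$. Let $K=\lceil368/(c^5\Gamma)\rceil$ and $J=\{k_1,\dots,k_1+K-1\}$.

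If $\gamma_j\le c\Gamma$ for some $j\in J$, then \eqref{eq:Egamma} proves \eqref{eq:halve}. Otherwise $1-m_j^2\ge c\Gamma$ and $1-m_j\le4\Gamma$ on $J$. In that case it suffices to show that $E_{k_1+K}\le c^2\Gamma^2$ for every $|\lambda|\le1$. Put $\omega=\sqrt{1-\lambda^2}$. If $\omega\le c\Gamma$, the bound follows from $E_1=\omega^2$.

Suppose then that $\omega>c\Gamma$. Put $E=E_{k_1}$, $S=\sum_JV_j^2$ and $P=\sum_J\omega^2Q_j^2$. By \eqref{eq:Egamma} and lemma \ref{lem:energy}, $E\le16\Gamma^2$ and $S\le E/(c\Gamma)$. From $V_{j+1}=\omega^2Q_j+\lambda m_jV_j$ and $Q_j=V_{j+1}+\lambda Q_{j+1}$ we obtain
\[
\omega^2Q_j^2=\lambda(V_{j+1}Q_{j+1}-V_jQ_j)+V_{j+1}^2+\lambda(1-m_j)V_jQ_j .
\]
Sum over $J$ and use $|V_jQ_j|\le E/(2\omega)$ at the two ends. This gives
\[
P\le\frac E\omega+S+E+\frac{4\Gamma}\omega\sqrt{SP}\le\frac{3E}{c\Gamma}+\frac P2+\frac{8S}{c^2},
\]
so $P\le22E/(c^3\Gamma)$. Hence $KE_{k_1+K}\le S+P\le368\,\Gamma/c^3$, which proves \eqref{eq:halve}.

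Finally, start from $k=3$ and $\Gamma=1$, and alternate \eqref{eq:halve} with \eqref{eq:sigmaE}. For $i\ge1$ we find that $M\cE_j\le4^{-i}$ whenever $Cc^{-5}2^i\le j<N$. By \eqref{eq:floor}, this range is empty as soon as $4^{-i}<\delta$.
\end{proof}

\section{A slowdown for positive definite matrices}\label{sec:slow}
We turn to small $r$, the regime of inverse iteration with a good shift. Here algorithm \ref{alg:dyn} can overestimate the parameter and then keep it, because the slow convergence it observes confirms the estimate. The danger of overestimates is known from adaptive Chebyshev iteration \cite{HY}. We show that the algorithm's own starting steps can produce one.

\begin{theorem}\label{thm:slow}
Fix $B\ge1$ and let $\kappa=1/(80B^4)$. There are $r_0,c_0>0$, depending only on $B$, with the following property. Let $A=\diag(1,r)$ with $0<r\le r_0$, and let $\tan\theta_0=cr^{-5/4}$ with $c\in[1/B,B]$. Then algorithm \ref{alg:dyn}, run without stopping, satisfies
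\[
d_k\ge r^{3/4}\kappa^k\qquad(1\le k\le c_0/r).
\]
Consequently, for each fixed integer $p\ge1$ and all small $r$, it has
\[
N(r^p)\ge\frac{(p-3/4)\log(1/r)}{\log(1/\kappa)},
\]
whereas the power iteration has $N(r^p)\le p+2$.
\end{theorem}

The proof identifies an attracting curve of fixed points of the parameter update at $r=0$. The one-step stability estimates of \cite{APZ,BMP} remain valid, but they do not control the position along this curve.

\begin{proof}
Constants may depend on $B$, and $o(1)$ refers to $r\to0$. Put $z_k=Q_k(r)\tan\theta_0$ and $\tau_k=|z_{k+1}/z_k|$. Then
\[
d_k=\frac{(1-r)|z_k|}{1+z_k^2},\qquad\nu_k=1-O(z_k^2),\qquad z_{k+1}=(1+m_k)rz_k-m_kz_{k-1}.
\]

\emph{The first steps.} We have $z_1=cr^{-1/4}$ and $z_2=cr^{3/4}$, so $d_2/d_1=(1+o(1))c^2r^{1/2}$. With $b=c^4/4$, this gives $m_2=(1+o(1))br$ and $\tau_2=b+o(1)$. For $k\ge3$, as long as $z_{k-1}$ and $z_k$ are $O(r^{3/4})$,
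\begin{equation}\label{eq:step}
\beta_k=\frac{q}{(1+q)^2}+O(r),\qquad q=\min\{\tau_{k-1}^2,1\},\qquad\tau_k=\frac{m_k}{\tau_{k-1}}+O(r).
\end{equation}
Take $k=3$ and use \eqref{eq:Q}. Then $m_3=q/(1+q+q^2)+o(1)$. Up to $o(1)$, $\tau_3$ equals $b/(1+b^2+b^4)$ if $b\le1$, and $1/(3b)$ if $b\ge1$. Hence
\begin{equation}\label{eq:init}
\max\{m_3,\tau_3^2\}\le\tfrac13+o(1),\qquad\tau_3\ge\tfrac13\min\{b,1/b\}-o(1)\ge\tfrac{20}3\kappa-o(1).
\end{equation}

\emph{The limiting map.} Without the $O(r)$ terms, \eqref{eq:step} and \eqref{eq:Q} send $(m,q)=(m_{k-1},\tau_{k-1}^2)$ to
\[
(m',q')=(qR,\,qR^2),\qquad R=1+\frac{v}{1-qv/(1+q)},\qquad v=m-q .
\]
Every point with $m=q$ is fixed. Suppose $0\le m\le2/5$ and $0<q\le2/5$. If $v>0$ then $qv\le1/25$. So in all cases $R-1$ has the sign of $v$, and $|R-1|\le\frac{25}{24}|v|$. It follows that $m'$ lies between $q$ and $m$. If $v\le0$ then $q'\le q$. If $v>0$ then $q'-q=(R-1)(q+m')\le\frac56v$. Since also $m'-q'=m'(1-R)$, we have
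\begin{equation}\label{eq:map}
\max\{m',q'\}\le\max\{m,q\},\qquad|m'-q'|\le|v|/2,\qquad|\log R|\le2|v| .
\end{equation}

\emph{The actual iteration.} We show by induction that $\max\{m_k,\tau_k^2\}\le2/5$ and $\tau_k\ge\kappa$ for $3\le k\le c_0/r$. While these bounds hold, $|z_k|$ decreases and \eqref{eq:step} applies. Each step then changes $m_k$, $\tau_k^2$ and $\log\tau_k$ by $O(r)$ from the values given by the limiting map. With $v_j=m_j-\tau_j^2$, \eqref{eq:init} and \eqref{eq:map} give
\[
\max\{m_k,\tau_k^2\}\le\tfrac13+o(1)+O(rk),\qquad\sum_{j=3}^{k-1}|v_j|\le\tfrac23+o(1)+O(rk),
\]
and therefore $\log\tau_k\ge\log\tau_3-\frac43-o(1)-O(rk)$. As $\frac{20}3e^{-4/3}>1$, the induction closes if $c_0$ and $r_0$ are small.

We conclude that $d_k\ge\frac c2r^{3/4}\kappa^{k-2}\ge r^{3/4}\kappa^k$ for $2\le k\le c_0/r$. The case $k=1$ is immediate. The lower bound on $N(r^p)$ follows, since $\log(1/r)=o(1/r)$. For the power iteration, $d_{p+2}\le cr^{p+3/4}<r^p$.
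\end{proof}

Initial angles of this size arise from random starting vectors.

\begin{cor}
Let $\phi\in\mathbb R^n$ be a unit vector, $r=n^{-2/5}$ and $A=rI+(1-r)\phi\phi^T$. Let $x_0$ be uniform on the unit sphere, and fix an integer $p\ge1$. At tolerance $r^p$, the ratio of the iteration count of algorithm \ref{alg:dyn} to that of the power iteration tends to infinity in probability.
\end{cor}
\begin{proof}
The iterates stay in the plane of $\phi$ and $x_0$, where $A$ acts as $\diag(1,r)$. The quantity $c=r^{5/4}\tan\theta_0=\tan\theta_0/\sqrt n$ converges in distribution to $1/|\xi|$, with $\xi$ standard normal. Apply theorem \ref{thm:slow} and let $B\to\infty$.
\end{proof}

\section{Conclusion}
For real symmetric matrices, and above a fixed tolerance, we identified the iteration count of dynamic momentum with the area under the residual curve of the power iteration. At a fixed small tolerance, this gives a worst-case count of order $1/\delta$ for a fixed initial angle, and a count of $n^{2/3+o(1)}$ for GOE matrices. Neither can be improved by a better estimate $r_k\in[0,1]$ of the eigenvalue ratio. Using $\nr{Ax_k}$ in place of the Rayleigh quotient recovers the order $\delta^{-1/2}$ at fixed tolerance and angle. For large gaps, the original method can lose an unbounded factor against the plain power iteration, even for positive definite matrices.

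The lower bounds of section \ref{sec:lower} hold at all smaller tolerances. The error term in theorem \ref{thm:law} and the upper bound in theorem \ref{thm:fix}, on the other hand, grow polynomially in $1/\eps$. We have not proved that algorithm \ref{alg:norm} has the logarithmic dependence on $\tan\theta_0/\eps$ of the static method.

\end{document}
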